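# ITERATED PROXIMAL INFIMA AND SUPREMA

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** ordered vector spaces, polyhedral cones, efficient points, proximal infimum, domination property, transfinite iteration.

The proximal infimum $INF_1A$ and the proximal supremum $SUP_1A$ are substitutes for the Pareto points of a set $A$; see Isac and Postolică [3] and Dolecki and Malivert [1]. In vector duality these operations are applied to one another's values, so it matters whether a second application changes the result. For the weak order it does not, and this leads to the self-infimal sets of Nieuwenhuis [7], Tanino [9] and Löhne [6] (see also [2]). For the order of the cone itself, the results known to us are conditional. Stamate [8, Propositions 2.1, 2.2] obtains
$$INF_1INF_1A=INF_1A,\qquad SUP_1INF_1A=INF_1A$$
under her domination properties $(P)$ and $(P_1)$ respectively, and attributes the first equality to [1]. Without domination she obtains the inclusion $INF_1A\subseteq SUP_1INF_1A$.

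Such inclusions can be repeated, which raises a question that we have not seen asked: *how long can a set keep growing when the two operations are applied in turn?* We call the number of rounds needed, an ordinal, the length of the set. Our main result determines the possible lengths for every pointed polyhedral cone with nonempty interior in $\mathbb R^n$:

| dimension | lengths which occur |
|---|---|
| $n\le2$ | $0$ and $1$ |
| $n=3$ | exactly the countable ordinals |
| $n\ge4$ | exactly the ordinals $\le\omega_1$ |

Long iterations occur even for compact sets, whose proximal infimum is the usual Pareto set. For the componentwise order of $\mathbb R^6$ we construct a compact set of length $\omega_1$ whose iteration ends with a non-Borel set. Finally, for one closed nonpolyhedral cone in $\mathbb R^8$, every ordinal of cardinality at most the continuum $\mathfrak c$ is a length.

The question is in the spirit of Kuratowski's closure–complement problem [5]. Coding ordinals by trees is a classical method [4]. The work here lies in realizing the trees geometrically, in the least possible dimension, so that no unwanted efficient point appears.

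## 1. Notations and general properties of the iteration

Throughout, $Z=\mathbb R^n$ is ordered by a closed convex pointed cone $Z_+$ with nonempty interior, and $P=Z_+\setminus\{0\}$. An *antichain* is a set of pairwise incomparable points. For $A\subseteq Z$ put
$$I(A)=\{z\in Z: z\notin A+P,\ z+P\subseteq A+P\},\qquad S(A)=-I(-A).$$
These are $INF_1A$ and $SUP_1A$ from [8], with the values $\pm\infty$ discarded. For a nonempty antichain nothing is discarded. By halving the elements of $P$, we see that $z+P\subseteq A+P$ is equivalent to $z+P\subseteq A+Z_+$.

**Proposition 1.1.** *The following assertions and their analogues for $S$ hold.*

1. *$I(A)$ is an antichain.*
2. *If $M$ is an antichain, then $M\subseteq I(M)$ and $I(M)\setminus M=\{z\notin M+Z_+: z+P\subseteq M+Z_+\}$.*
3. *If $A$ is compact, then $I(A)$ is the set $MIN\,A$ of its minimal points.*

**Proof.** A point strictly above a point of $I(A)$ belongs to $A+P$, which gives 1. Assertion 2 follows from $M\cap(M+P)=\emptyset$. For compact $A$ the set $A+Z_+$ is closed, so $I(A)=(A+Z_+)\setminus(A+P)=MIN\,A$. □

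**Remark 1.1.** If $M$ is an antichain, $z\in I(M)\setminus M$ and $p\in P$, there are $m_k\in M$ with $m_k\le z+p/k$ and $m_k\not\le z$. We call them *witnesses in the direction $p$*. Suppose that $p$ is the unit vector of a direct factor $\mathbb R_+$ of $Z_+$. Then the corresponding coordinates of the witnesses tend to that of $z$ strictly from above, while their components in the other factor are below that of $z$. For $S$ the inequalities are reversed.

**Definition 1.1.** *Put $T^0A=A$, $T^{\alpha+1}A=S(I(T^\alpha A))$, and $T^\lambda A=\bigcup_{0<\alpha<\lambda}T^\alpha A$ for limit ordinals $\lambda$. The length $\rho(A)$ is the least $\alpha$ with $T^{\alpha+1}A=T^\alpha A$. The terminal set is $T^\infty A=T^{\rho(A)}A$.*

The sets $T^\alpha A$, $\alpha\ge1$, form an increasing family of antichains. Hence the length exists and $\rho(A)<\mathfrak c^+$. The terminal set is fixed by both $I$ and $S$.

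## 2. Upper bounds for the length

In the plane, the first equality quoted from [8] holds for $I$ without any domination hypothesis.

**Proposition 2.1.** *If $n\le2$, then $II=I$, $SS=S$, $ISI=SI$ and $SIS=IS$. In particular, $\rho(A)\le1$ for every $A$.*

**Proof.** The case $n=1$ is clear, so we may suppose $Z_+=\mathbb R^2_+$. By symmetry it suffices to prove the first and third identities. Put $M=I(A)$, $U=A+P$ and
$$\sigma(r)=\inf\{s:(s,r)\in U\},\qquad \tau(s)=\inf\{r:(s,r)\in U\}.$$
These extended real functions are nonincreasing. We have $(s,r)+P\subseteq U$ exactly when $s\ge\sigma(r)$ and $r\ge\tau(s)$. Since $U=U+P$, we have $(s,r)\in U$ exactly when $s>\sigma(r)$ or $r>\tau(s)$. Thus
$$M=\{(s,r):s=\sigma(r),\ r=\tau(s)\}.$$

Suppose that $z=(s,r)\in I(M)\setminus M$. There are witnesses $(s_k,r_k)\in M$ with $s_k>s$, $s_k\to s$. Put $r_0=\tau(s)$. Then $r_0\ge\tau(s_k)=r_k$, and $r_0\le r$ because $z+P\subseteq M+P\subseteq U$. Also $\sigma(r_0)\le\sigma(r_k)=s_k$, so $\sigma(r_0)\le s$. Likewise $s_0=\sigma(r)$ is finite, $s_0\le s$ and $\tau(s_0)\le r$.

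Hence $\tau$ maps $[s_0,s]$ into $[r_0,r]$, and $\sigma$ maps $[r_0,r]$ into $[s_0,s]$. The nondecreasing map $\sigma\circ\tau$ has a fixed point $s^*\in[s_0,s]$, by Tarski's theorem [10]. Then $(s^*,\tau(s^*))$ is a point of $M$ below $z$, a contradiction. So $I(M)=M$.

Now put $N=S(M)$ and suppose that $z=(s,r)\in I(N)\setminus N$. Given $\varepsilon>0$, take three witnesses $w,w',w''\in N$ with second coordinates at most $r$ and with $s<w_1<w'_1<w''_1<s+\varepsilon$. As $N$ is an antichain, $w_2>w_2'>w_2''$. Since $w'\in S(M)$, some $m\in M\subseteq N$ satisfies $m_1>w_1$ and $m_2\ge w'_2>w''_2$. The antichain property forces $m_2<w_2$ and $m_1<w''_1$, so $m\le z+(\varepsilon,0)$. The direction $(0,1)$ is treated in the same way. Thus $z\in I(M)\setminus M$, which is empty. □

**Proposition 2.2.** *If $n=3$, then every set has countable length, whether or not $Z_+$ is polyhedral.*

**Proof.** Put $N=T^{\omega_1}A$ and $\Sigma=(N+Z_+)\setminus(N+\operatorname{Int}Z_+)$. The projection along a fixed interior vector of $Z_+$ is injective on $\Sigma$. Let $\mathcal H$ be the family of affine planes $H$ in which $\Sigma\cap H$ has nonempty relative interior. These interiors project onto pairwise disjoint nonempty open subsets of $\mathbb R^2$, because two distinct planes cannot share an open piece. So $\mathcal H$ is countable.

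Let $O_H$ be the interior of $Z_+\cap(H-H)$ in the linear plane $H-H$. By the Lindelöf property, there is a countable $N_0\subseteq N$ with
$$N_0+\operatorname{Int}Z_+=N+\operatorname{Int}Z_+,\qquad (N_0\cap H)+O_H=(N\cap H)+O_H\quad(H\in\mathcal H).$$
We claim that
$$z\in N,\quad z+P\subseteq(N\setminus\{z\})+Z_+\quad\Longrightarrow\quad z+P\subseteq N_0+Z_+.\tag{1}$$
Let $p\in P$ and write $z+p/2=m+q$, where $m\in N\setminus\{z\}$ and $q\in Z_+$. Since $m$ and $z$ are incomparable, $p$ and $q$ are linearly independent. If $z+p\in N+\operatorname{Int}Z_+$, we are done. Otherwise the parallelogram $m+[0,1]q+[0,\frac12]p$, which lies between $m$ and $z+p$, is contained in $\Sigma$. Its plane $H$ belongs to $\mathcal H$, and $z+p\in m+O_H\subseteq N_0+Z_+$. This proves (1).

Enlarge $N_0$, keeping it countable, so that (1) also holds for the opposite order. Choose $1\le\alpha<\omega_1$ with $N_0\subseteq T^\alpha A$. Every $z\in N\setminus T^\alpha A$ was produced by applying $I$ or $S$ to a subset of $N\setminus\{z\}$. Since $N$ is an antichain, (1) gives $z\in I(T^\alpha A)$ in the first case and $z\in S(I(T^\alpha A))$ in the second. Hence $N=T^{\alpha+1}A$ and $\rho(A)\le\alpha+1$. □

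**Proposition 2.3.** *If $Z_+$ is polyhedral, then $\rho(A)\le\omega_1$ for every $A$.*

**Proof.** Put $N=T^{\omega_1}A$ and suppose that $z\in I(N)\setminus N$. Choose witnesses in the directions of the finitely many extreme rays of $Z_+$. They all belong to one $T^\alpha A$ with $1\le\alpha<\omega_1$. Every $p\in P$ lies above a nonzero point of an extreme ray, so $z\in I(T^\alpha A)\subseteq N$, a contradiction. Similarly $S(N)=N$. □

## 3. The lengths for polyhedral cones

In this section $Z_+$ is polyhedral. For the construction we suppose $n\ge3$.

Choose two distinct two-dimensional faces $F_1=\operatorname{cone}\{e,e'\}$ and $F_0=\operatorname{cone}\{e,e''\}$ with a common extreme ray. Choose linear forms $x,y,t$, nonnegative on $Z_+$, such that
$$Z_+\cap\ker x=F_0,\qquad Z_+\cap\ker y=F_1,\qquad Z_+\cap\ker t=\{0\}.$$
After rescaling, $(x,y,t)$ are coordinates on $Y=\operatorname{span}\{e,e',e''\}$ in which
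$$e=(0,0,1),\qquad e'=(1,0,1),\qquad e''=(0,1,1).$$
Let $D$ be the common kernel of the three forms, so that $Z=Y\oplus D$ and $\dim D=n-3$. Let $\pi$ be the projection onto $Y$ along $D$, and put $K=\pi(Z_+)$. Then $\pi(P)=K\setminus\{0\}$, and $0\le x,y\le\kappa t$ on $K$ for some $\kappa\ge1$.

The faces $F_0,F_1$ are the two facets of $K$ through $e$. The forms defining the other facets are therefore positive at $e$, and there is $L\ge1$ such that
$$p\in K,\ x(p)>0,\ y(p)>0\ \Longrightarrow\ p+\varepsilon(-1,-1,L)\in K\ \text{ for small }\varepsilon>0.\tag{2}$$
Fix $\theta>0$ with $(\kappa+1)(L+1)\theta\le1/4$.

Let $s$ run over the finite sequences in $\mathbb N=\{0,1,\dots\}$. We call $s$ even or odd according to the parity of its number $|s|$ of entries, and write $sj$ for its extension by $j$. Starting from $z_\emptyset=0$ and $r_\emptyset=1$, define
$$\delta_{sj}=\theta^{j+1}r_s,\qquad r_{sj}=\theta\delta_{sj},\qquad z_{sj}=z_s+\begin{cases}(0,-\delta_{sj},0),&s\text{ even},\\(\delta_{sj},0,0),&s\text{ odd}.\end{cases}$$
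To each $z_s$ we attach a point $a_s=z_s+(-1)^{|s|}r_se$ and two half-open segments,
$$E_s=\{a_s+(-1)^{|s|}\varepsilon(-1,-1,L):0<\varepsilon\le r_s\},\qquad J_s=\{z_s+\varepsilon(1,-1,0):0<\varepsilon\le r_s\}.$$
Put $\Gamma_s=\{z_s,a_s\}\cup E_s\cup J_s$. Let $X_s$ be the closure of the union of the $\Gamma_{s'}$ over all $s'$ extending $s$, including $s$ itself. Finally, let $G$ be $X_\emptyset$ with all the points $a_s$ removed.

**Proposition 3.1.**

1. *The sets $X_s$ and $E_s\cup\{a_s\}$ are compact and relatively open in $X_\emptyset$. The sets $\Gamma_s$ are pairwise disjoint.*
2. *If $s$ is even, then $y<y(z_s)$ on $(G\cap X_s)\setminus\{z_s\}$. If $s$ is odd, then $x>x(z_s)$ on this set.*
3. *On $(G\cap X_s)\setminus E_s$ we have $x\ge x(z_s)$ if $s$ is even, and $y\le y(z_s)$ if $s$ is odd. Equality holds only at $z_s$ and at the points $z_{sj}$.*
4. *$G+D$ is an antichain of $Z$.*

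**Proof.** We use the maximum norm on $Y$. For $s'$ extending $s$ we have $\|z_{s'}-z_s\|\le2\theta r_s$. It follows that $X_s$ lies within distance $(L+1)r_s$ of $z_s$, and that
$$X_s=\Gamma_s\cup\bigcup_jX_{sj}.$$

Define the *shadow* of a point $(x,y,t)$ to be the closed square in the plane $t=0$ with centre $(x,y)$ and radius $\kappa|t|$. Points comparable with respect to $K$ have intersecting shadows. The shadows of the points of $X_{sj}$ lie in the square with centre $z_{sj}$ and radius $(\kappa+1)(L+1)r_{sj}\le\delta_{sj}/4$. For fixed $s$, these squares are disjoint from each other and from $\{z_s\}\cup J_s$. Moreover, $|t|\le r_s/4$ on all the $X_{sj}$, whereas $(-1)^{|s|}t\ge r_s$ on $E_s\cup\{a_s\}$.

This gives 1 by induction on $|s|$, and also 2. Assertion 3 follows from 2 applied to the sequences $sj$, and from the definition of $J_s$.

For 4 it suffices to show that $G$ is an antichain for $K$. Given two distinct points of $G$, take a longest $s$ with both in $X_s$. They do not lie in the same $X_{sj}$. There are three cases.

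- If neither lies in $E_s$, their shadows are disjoint.
- If both lie in $E_s$, their difference is a nonzero multiple of $(-1,-1,L)\notin K\cup-K$.
- If exactly one lies in $E_s$, then by 3 that point has larger $t$ and smaller $x$ for even $s$, and smaller $t$ and larger $y$ for odd $s$.

In every case the points are incomparable. □

Let $\Omega$ be the set of nonempty sequences whose last entry is not $0$. For $R\subseteq\Omega\times D$ put
$$M(R)=(G+D)\setminus\{z_s+d:(s,d)\in R\}.$$
Call $(s,d)\in R$ *free* if $(sj,d)\notin R$ for infinitely many $j$.

**Proposition 3.2.** *The points added to $M(R)$ by $I$ are exactly the $z_s+d$ with $(s,d)$ free and $s$ even. The points added by $S$ are exactly the $z_s+d$ with $(s,d)$ free and $s$ odd.*

**Proof.** We treat $S$. Put $M=M(R)$ and $W=G\setminus\{z_s:s\in\Omega\}$. Since $W+D\subseteq M$,
$$\pi^{-1}(W-K)\subseteq M-Z_+.\tag{3}$$
We first show that, for $p\in K$, the following points belong to $W-K$:

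- (a) $a_s-p$, if $s$ is even and $x(p),y(p)>0$;
- (b) $z_s-p$, if $s$ is odd and $p\notin\mathbb Re$;
- (c) $z_s-p$, if $s$ is even and $y(p)>0$;
- (d) $a_s$, if $s$ is odd.

Assertion (a) follows from (2) and $E_s\subseteq W$.

For (b), write $s=vj$. Then $z_s=a_v-(0,\delta_s,r_v)$ with $(0,\delta_s,r_v)\in F_0$, so (a) applies if $x(p)>0$. If $x(p)=0$, then $p-\varepsilon e''\in K$ for small $\varepsilon$, and $z_s-p$ lies below $z_s+\varepsilon(e'-e'')\in J_s$.

For (c), apply (a) to $p+r_se$ if $x(p)>0$. If $x(p)=0$, apply (b) to $z_s-p=z_{sj}-(p-(0,\delta_{sj},0))$, with $\delta_{sj}<y(p)$.

For (d), note that $z_{s0}\in W$ and $z_{s0}-a_s=(\delta_{s0},0,r_s)\in F_1$.

*The stated points are added.* Let $(s,d)$ be free with $s$ odd, and put $z=z_s+d$. By Proposition 3.1, $z\notin M-Z_+$. If $p\in P\setminus\mathbb Re$, then $\pi p\notin\mathbb Re$, because $F_0\cap F_1=\mathbb R_+e$. So $z-p\in M-Z_+$ by (b) and (3). If $p=\lambda e$, take $j$ with $z_{sj}+d\in M$ and $\delta_{sj}\le\lambda$. Then $z_{sj}+d-(z-p)=(\delta_{sj},0,\lambda)\in F_1$. Hence $z\in S(M)$.

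*No other point is added.* Let $z=w+d\in S(M)\setminus M$, where $w\in Y$ and $d\in D$. By (3), $w\notin W-K$. Take witnesses $m_k\ge z-e/k$. No point occurs infinitely often among them, since $z\notin M-Z_+$. We have $x(m_k)\ge x(w)$ and $y(m_k)\ge y(w)$. Furthermore,
$$y(m_k)=y(w)\ \Longrightarrow\ m_k=\pi m_k+d,\tag{4}$$
because in this case $m_k-z+e/k\in F_1\subseteq Y$.

Along a subsequence, $\pi m_k\to m\in X_\emptyset$. Then $p=m-w\in K$, so $m\notin W-K$. By (d), only three cases remain.

- $m=a_s$ with $s$ even. Eventually $\pi m_k\in E_s$, so $x(p),y(p)>0$. This contradicts (a).
- $m=z_s$ with $s\in\Omega$ even. By (c), $y(p)=0$. Proposition 3.1(2) and (4) give $m_k=z_s+d$ for all large $k$, which is impossible.
- $m=z_s$ with $s\in\Omega$ odd. By (b), $p=\lambda e$ with $\lambda\ge0$. By Proposition 3.1(3) and (4), each $m_k$ with large $k$ is $z_s+d$ or some $z_{sj}+d$. So $z_{sj}+d\in M$ for infinitely many $j$. If $\lambda>0$, then $z_{sj}+d-z=(\delta_{sj},0,\lambda)\in F_1$ for large $j$, which is impossible. Thus $z=z_s+d$ and $(s,d)$ is free.

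For $I$, reverse the order and exchange $x$ with $y$. This exchanges the formulas for even and odd sequences. The empty sequence causes no exception, since (b) was used only for nonempty sequences. □

**Theorem 3.1.** *Let $Z_+\subseteq\mathbb R^n$ be a pointed polyhedral cone with nonempty interior. The lengths of the subsets of $\mathbb R^n$ are exactly*

1. *$0$ and $1$, if $n\le2$;*
2. *the countable ordinals, if $n=3$;*
3. *the ordinals $\le\omega_1$, if $n\ge4$.*

*For $n\ge4$ there is a $G_\delta$ antichain of length $\omega_1$ whose terminal set is not Borel.*

**Proof.** The upper bounds were proved in Section 2. A singleton has length $0$, and a set of two comparable points has length $1$.

*Countable ordinals, $n\ge3$.* For $s\in\Omega$ and $\beta<\omega_1$ we define $\Delta_\beta(s)\subseteq\Omega$ by induction on $\beta$, first for even and then for odd $s$. For $\beta>0$ fix a nondecreasing sequence $\beta_j<\beta$ with $\sup_j(\beta_j+1)=\beta$. Put
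$$\Delta_0(s)=\{s\},\qquad \Delta_\beta(s)=\{s\}\cup\bigcup_{j\ge1}\Delta_{\beta_j}(sj)\qquad(s\text{ even},\ \beta>0),$$
$$\Delta_\beta(s)=\{s\}\cup\bigcup_{j\ge1}\Delta_\beta(sj)\qquad(s\text{ odd},\ \beta\ge0).$$
By Proposition 3.2, the moment at which $z_s$ is restored depends only on which extensions of $s$ were removed.

We claim that, starting from $M(\Delta_\beta(s)\times D)$, the point $z_s$ first belongs to the iterate $T^{\beta+1}$, and that all removed points are restored by then. For even $s$, the induction hypothesis shows that $T^\alpha$ contains infinitely many $z_{sj}$ exactly when $\alpha\ge\beta$. So $z_s$ is added when $I$ is applied to $T^\beta$. For odd $s$, that application of $I$ adds all the $z_{sj}$ with $j\ge1$, and the following $S$ adds $z_s$. This proves the claim.

Consequently, for even $s\in\Omega$, the set $M((\Delta_\beta(s)\setminus\{s\})\times D)$ has length $\beta$.

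*The ordinal $\omega_1$, $n\ge4$.* The strict linear orders on $\mathbb N$ form a closed subset $\mathcal L$ of $\{0,1\}^{\mathbb N\times\mathbb N}$. Since $D\neq\{0\}$, we may regard $\mathcal L$ as a compact subset of $D$. For $d\in\mathcal L$, with order $<_d$, we label certain sequences as follows.

- The sequence $(1,1)$ has label $0$.
- If $s$ is odd with label $a$, every $sj$ with $j\ge1$ has label $a$.
- If $s$ is even with label $a$ and $j\ge1$, then $sj$ is labelled by the $<_d$-largest element of $\{b\le j:b<_da\}$, provided this set is nonempty.

Let $R$ consist of the pairs $(s,d)$ with $d\in\mathcal L$ and $s$ labelled. For fixed $s$, this condition on $d\in\mathcal L$ involves finitely many comparisons. So the sections $\{d:(s,d)\in R\}$ are compact, and $M(R)$ is a $G_\delta$ set.

Call $a$ *good* if its $<_d$-predecessors are well ordered. Induction along $<_d$ shows that every point with a good label is eventually restored. If $a$ is not good, some $b<_da$ is not good, and neither is any element above $b$. So whenever the label of $s$ is not good, all but finitely many $sj$ also carry labels that are not good. Among the points with such labels, none can be the first to be restored. Thus, for $d\in\mathcal L$,
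$$z_{(1,1)}+d\in T^\infty M(R)\iff 0\text{ is good for }d.$$

The well-orders form a non-Borel subset of $\mathcal L$ [4, §27]. Adjoining a largest element, renamed $0$, reduces that set continuously to the set of $d$ just described. So $T^\infty M(R)$ is not Borel. On the other hand, Proposition 3.2 shows by induction that $T^\alpha M(R)$ is Borel for every $\alpha<\omega_1$. The length is therefore uncountable, hence equal to $\omega_1$. □

**Corollary 3.1.** *For a cone as in Theorem 3.1, finite compositions of $I$ and $S$ produce at most five sets from a given set, itself included, if $n\le2$. They can produce infinitely many if $n\ge3$.*

**Proof.** Use Proposition 2.1 and a set of length $\omega$. □

## 4. Compact sets and the Pareto order

We now transfer the examples to compact sets, at the cost of two dimensions. In this section all orders are componentwise, and $P$ denotes $\mathbb R^n_+\setminus\{0\}$.

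**Proposition 4.1.** *Let $n\ge3$ and $\beta<\omega_1$, or $n\ge4$ and $\beta=\omega_1$. There are nonempty antichains $M\subseteq H\subseteq(0,1)^n$ such that:*

1. *$S(M)=M$, $S(H)=H$, $\rho(M)=\beta$ and $T^\infty M\subseteq H$; if $\beta=\omega_1$, then $T^\infty M$ is not Borel;*
2. *there are nonempty compact antichains $B_j,B'_j\subseteq[-1,1]^n$, $j\ge1$, with*
$$\bigcup_j(B_j-\mathbb R^n_+)=M-P,\qquad \bigcup_{j\ge k}(B'_j-\mathbb R^n_+)=H-P\quad\text{for every }k.$$

**Proof.** In Section 3 choose the forms
$$x(v)=v_2+\tfrac13\sum_{i\ge4}v_i,\qquad y(v)=v_3+\tfrac13\sum_{i\ge4}v_i,\qquad t(v)=\sum_iv_i.$$
Then $K=\operatorname{cone}\{e,e',e''\}$. Take $H=M(\emptyset)$, and let $M=M(R)$ be the set of length $\beta$ constructed in Theorem 3.1. No pair $(s,d)\in R$ with $s$ odd is free, so 1 holds.

Let $C=X_\emptyset\setminus\bigcup_s\Gamma_s$ and $M'=M\setminus(C+D)$. The sections of $R$ are closed, so $M'$ is $\sigma$-compact. We show that $M'-P=M-P$.

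A point $c\in C$ belongs to $X_s$ for all initial segments $s$ of an infinite sequence, so $t(c)=0$. For an odd such $s$, the proof of Proposition 3.1 gives $c-z_s=(\delta,-\eta,0)$ with $0<\eta<\delta<r_s$. Given $\lambda>0$, take $s$ long enough. Then the points
$$z_s+\eta(1,-1,0),\qquad z_s+\delta(1,-1,0),\qquad z_s+r_s(1,1,-L-1)$$
of $J_s\cup E_s$ lie above $c-\lambda e'$, $c-\lambda e''$ and $c-\lambda e$, respectively. Hence $(C+D)-P\subseteq M'-\mathbb R^n_+$, which gives $M'-P=M-P$. The same argument gives a $\sigma$-compact $H'\subseteq H$ with $H'-P=H-P$.

Now apply an increasing homeomorphism $\mathbb R\to(0,1)$ in each coordinate. By Remark 1.1, a point added by $I$ or $S$ to an antichain in $(0,1)^n$ stays in $(0,1)^n$. So this order isomorphism commutes with $I$ and $S$ on antichains, and it preserves the properties obtained so far.

Finally, write $M'=\bigcup_lC_l$ with nonempty compact sets $C_l$. Let $(B_j)$ list the sets $C_l-e_i/k$, each infinitely often, where the $e_i$ are the unit vectors and $k\ge1$. Define $(B_j')$ in the same way from $H'$. □

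**Theorem 4.1.** *Let $\mathbb R^N$ have the componentwise order. If $N\ge5$, every countable ordinal is the length of a compact set. If $N\ge6$, the lengths of compact sets are exactly the ordinals $\le\omega_1$, and some compact set has a non-Borel terminal set.*

**Proof.** Put $n=N-2$ and take the sets of Proposition 4.1. We construct a compact set of length $1+\beta$. Write points as $(v,a,b)\in\mathbb R^n\times\mathbb R^2$, and call $(a,b)$ the *level*. In $\mathbb R^n$ put
$$Q=[-1,1]^n,\qquad u=(2,\dots,2),\qquad w=(2,-2,\dots,-2).$$
On the line $a+b=0$ we use the sets of levels
$$\Theta=\{(a,-a):|a|\le1\},\qquad \Lambda=\{\pm(1/k,-1/k):k\ge2\},\qquad\Lambda_0=\Lambda\cup\{0\}.$$
On the line $a+b=4$ we use $V=\{(2,2),(4,0),(0,4)\}$ and
$$\mu_j=(2+\tfrac1j,2-\tfrac1j),\qquad\nu_j=(4+\tfrac1j,-\tfrac1j),\qquad\nu'_j=(-\tfrac1j,4+\tfrac1j).$$
Define
$$F=\big(\{u\}\times(\Theta\setminus\Lambda_0)\big)\cup\big(\{w\}\times\Lambda_0\big)\cup\big(\{-u\}\times V\big)\cup\bigcup_j\big(B_j\times\{\mu_j\}\big)\cup\bigcup_j\big(B'_j\times\{\nu_j,\nu_j'\}\big),$$
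$$A=F\cup(\{u\}\times\Lambda_0)\cup(Q\times V),\qquad F[X]=F\cup(H\times\Lambda)\cup(X\times\{0\}).$$

The set $A$ is compact. The set $F[H]$ is an antichain. Indeed, distinct levels on the same line are incomparable, and each level carries an antichain. Moreover, the components $v$ occurring on the upper line belong to the lower set $H-P$, while those on the lower line do not. Every point of $A\setminus F$ lies strictly above a point of $F$, so $I(A)=MIN\,A=F$.

Let $X$ be any of the sets $T^\alpha M$ or $I(T^\alpha M)$. We show that
$$S(F)=F[M],\qquad S(F[X])=F[S(X)],\qquad I(F[X])=F[I(X)].\tag{5}$$

Suppose that $S$ adds $(v,a,b)$ to $F$ or to $F[X]$. By Remark 1.1, $v\in Q$ and $a,b>-1$.

If $a+b>0$, the witnesses eventually lie on the upper line, which forces $(a,b)=(0,2)$. The witnesses in the first coordinate direction then have component $-u$, which is impossible for $v\in Q$. If $a+b<0$, or if $(a,b)\in\Theta\setminus\Lambda_0$, the point lies below a point of $\{u\}\times(\Theta\setminus\Lambda_0)$. Hence its level belongs to $\Lambda_0$.

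At such a level, $\{u\}\times(\Theta\setminus\Lambda_0)$ supplies the last two directions for every $v\in Q$. So only the sections at that level matter. Apart from $w-\mathbb R^n_+$, which has positive distance from $Q$, these sections are:

| | level in $\Lambda$ | level $0$ |
|---|---|---|
| $F-\mathbb R^N_+$ | $H-P$ | $M-P$ |
| $F[X]-\mathbb R^N_+$ | $H-\mathbb R^n_+$ | $X-\mathbb R^n_+$ |

Since $S(H)=H$ and $S(M)=M$, the first two equalities of (5) follow.

Suppose next that $I$ adds $(v,a,b)$ to $F[X]$. Again $v\in Q$, so the witnesses in the last two directions cannot have component $u$ or $w$. Remark 1.1 then gives $a\in\{0,2,4\}$ and $b\in\{0,4\}$. The level $(2,0)$ is excluded because every $\mu_j$ has positive second coordinate. At any other nonzero level in this list, the point lies above a point of $\{-u\}\times V$.

So the level is $0$. There the section of $F[X]+\mathbb R^N_+$ is $(X\cup\{w\})+\mathbb R^n_+$, which gives $v\in I(X)$. Conversely, $I(X)\subseteq H$, so $\{v\}\times\Lambda$ supplies the last two directions for every $v\in I(X)$. This proves (5).

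By induction, $T^{1+\alpha}A=F[T^\alpha M]$. Since $A$ is not an antichain, $\rho(A)=1+\beta$. For $\beta=\omega_1$, the terminal set has a non-Borel section at level $0$. Every nonzero ordinal has the form $1+\beta$, and singletons have length $0$. Proposition 2.3 completes the proof. □

## 5. A cone for which the cardinality bound is exact

Proposition 2.3 rests on the fact that each new point needs only countably many witnesses. With a circular factor in the cone, it may need continuum many.

**Theorem 5.1.** *Let $K=\{(\xi_1,\xi_2,t):\sqrt{\xi_1^2+\xi_2^2}\le t\}$ and $Z_+=K\times\mathbb R^4_+\times\mathbb R_+\subseteq\mathbb R^8$. The lengths of the subsets of $\mathbb R^8$ are exactly the ordinals $<\mathfrak c^+$.*

**Proof.** Let $u=(0,0,1)$, and let $\Theta$ be the boundary circle of $K$ at height $1$. Now $s$ runs over the finite sequences of letters $(\ell,j)\in(\Theta\cup\{u\})\times\mathbb N$. Two sequences are *adjacent* if one extends the other by one letter. Put
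$$x_\emptyset=0,\qquad x_{s(\ell,j)}=x_s+(-1)^{|s|}2^{-|s|-j}\ell.$$
Then $-4u\le x_s\le4u$ in the order of $K$.

Let $c$ be an injection of the set of sequences into $(0,1)$. Let $s^0$ and $s^1$ be the longest even and the longest odd initial segment of $s$, with $\emptyset^1=\emptyset$. Writing $i=\lfloor|s|/2\rfloor$ and $k=\lceil|s|/2\rceil$, put
$$q_s=\big(i+c(s^0),\ i-c(s^0),\ -k+c(s^1),\ -k-c(s^1)\big).$$
The sum of the coordinates, $\Sigma q_s$, is $0$ for even $s$ and $-2$ for odd $s$. For another sequence $s'$, with numbers $i',k'$, we have $q_{s'}\le q_s$ exactly when
$$\big(i'<i\ \text{ or }\ (s')^0=s^0\big)\quad\text{and}\quad\big(k'>k\ \text{ or }\ (s')^1=s^1\big).$$
For $s'\ne s$, this says that $s'$ is odd, $s$ is even, and the two are adjacent. In that case $x_{s'}>x_s$. So the points $z_s=(x_s,q_s,0)$ form an antichain.

Let $G$ consist of these points together with the sets
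$$W^-=\{(-(6+\Sigma q)u,q,0):\Sigma q>0\},\qquad V^-=\{(-(5+\tfrac1l)u,q_s,\tfrac1l):s\text{ even},\ l=1,2,\dots\},$$
$$W^+=\{((4-\Sigma q)u,q,0):\Sigma q<-2\},\qquad V^+=\{((5+\tfrac1l)u,q_s,-\tfrac1l):s\text{ odd},\ l=1,2,\dots\}.$$
Each of the five groups $W^-,V^-,\{z_s\},V^+,W^+$ is an antichain. From any group to a later one in this list, the first component increases strictly, while $\Sigma q$ or the last coordinate decreases strictly. Hence $G$ is an antichain.

Let $\Omega$ be the set of sequences ending in a letter $(\ell,j)$ with $\ell\in\Theta$ and $j\ge1$. For $R\subseteq\Omega$ put $M=G\setminus\{z_s:s\in R\}$. Call $s\in R$ *free* if, for every $\ell\in\Theta$, we have $s(\ell,j)\notin R$ for infinitely many $j$. We claim that $I$ adds exactly the $z_s$ with $s$ even and free.

Such a point is added. The points $z_{s(\ell,j)}$ supply the directions of $K$, the set $W^-$ supplies those of $\mathbb R^4_+$, and $V^-$ supplies the last one.

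Conversely, let $z=(x,q,\lambda)\in I(M)\setminus M$. By Remark 1.1, $\lambda=0$ and the witnesses in the last direction belong to $V^-$. Thus $x\ge-6u$ and $q\ge q_s$ for some even $s$. Since $z$ is not above a point of $W^-$, we must have $q=q_s$.

The section of $M+Z_+$ at $(q_s,0)$ is $X+K$, where $X\subseteq x_s+K$ consists of:

- the point $x_s$, if $s\notin R$;
- the points $x_{s'}$ with $s'\notin R$ adjacent to $s$;
- points of $x_s+\operatorname{Int}K$ coming from $V^+\cup W^+$.

We have $x\notin X+K$ and $x+(K\setminus\{0\})\subseteq X+K$. No $s(u,j)$ belongs to $R$, so $X+K\supseteq x_s+\operatorname{Int}K$. It follows that $x=x_s+\tau\ell$ with $\tau\ge0$ and $\ell\in\Theta$.

Since $\ell$ spans an extreme ray, the witnesses in that direction have first components $x_s+\tau'\ell$, where $\tau'$ tends to $\tau$ strictly from above. Each $\tau'$ is a power of $1/2$, so $\tau=0$ and $z=z_s$. The same argument now applies to every $\ell\in\Theta$, and shows that $s$ is free. This proves the claim. Symmetrically, $S$ adds exactly the $z_s$ with $s$ odd and free.

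For $0<\beta<\mathfrak c^+$ choose a map $\ell\mapsto\beta_\ell$ of $\Theta$ onto the ordinals below $\beta$. For $s\in\Omega$ put $\Delta_0(s)=\{s\}$ if $s$ is even, and in the remaining cases
$$\Delta_\beta(s)=\{s\}\cup\bigcup_{\ell\in\Theta,\ j\ge1}\begin{cases}\Delta_{\beta_\ell}(s(\ell,j)),&s\text{ even},\\ \Delta_\beta(s(\ell,j)),&s\text{ odd}.\end{cases}$$
As in Theorem 3.1, for $R=\Delta_\beta(s)$ the point $z_s$ first belongs to $T^{\beta+1}M$, and all removed points are restored by then. Indeed, an even $s$ becomes free at the least $\alpha$ with $\alpha\ge\beta_\ell+1$ for all $\ell$, namely $\alpha=\beta$. The odd case is unchanged. Taking $R=\Delta_\beta(s)\setminus\{s\}$ with $s$ even gives length $\beta$. The upper bound was noted after Definition 1.1. □

**Corollary 5.1.** *For the cone of Theorem 5.1, every set has length less than $\omega_2$ if and only if the continuum hypothesis holds.*

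**Remark 5.1.** The dimensions in Theorem 3.1 are optimal. We do not know whether the dimensions $5$ and $6$ in Theorem 4.1, or $8$ in Theorem 5.1, can be lowered. By Propositions 2.1 and 2.2, an uncountable length requires dimension at least $4$.
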